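# Distribution-Free Optimality of Single-Fit Prediction-Powered Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Kim (2026) proposed a single-fit version of prediction-powered inference (PPI), which trains one kernel ridge regression on all labels and uses a variance correction in place of sample splitting. Their tuning conditions are $\lambda_n\to0$ and $n\lambda_n\to\infty$. For every bounded universal kernel, we determine exactly which of these penalties make the method valid for all distributions with finite variance. The criterion is $\Psi(\lambda_n)=O(n\lambda_n)$, where $\Psi(\lambda)$ is the largest sum of leave-one-out kriging variances over designs whose Gram matrix satisfies $\operatorname{tr}K^{-1}\le1/\lambda$. If it holds, the estimator is semiparametrically efficient without any smoothness assumption. If it fails, there is a fixed distribution under which coverage tends to zero along a subsequence. The smallest valid rate is $n^{-1/2}$ for Gaussian and Matérn kernels on $\mathbb R^d$. On a bounded domain it is $n^{-1/2-\nu/d}$ for Matérn smoothness $\nu<d/2$, and there is no further restriction when $\nu\ge d/2$. The failure is caused by a leverage bias, which a closed-form correction removes over the whole tuning range.

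**Keywords:** Prediction-powered inference; kernel ridge regression; label reuse; semiparametric efficiency.

## 1. Introduction

Prediction-powered inference [2] estimates a population mean by averaging predictions over all units and adding the mean residual of the labeled units. When the predictor is trained on those same labels, the usual safeguard is cross-fitting [22]. Lee and Kim [10] proposed an alternative, single-fit PPI with variance correction (SF-PPI-VC). It fits kernel ridge regression (KRR) once and adjusts the standard error.

Their Theorem 5.2 states efficiency under $\lambda_n\to0$ and $n\lambda_n\to\infty$, together with stability conditions on the smoothing weights. One of these is $\max_i\|s(X_i)\|_2^2=O_p(1/n)$, which their appendix verifies only for penalties bounded away from zero. This leaves open what happens as the penalty vanishes.

A main attraction of PPI is that its validity requires no assumption on the regression function. We therefore ask: *for which kernels and penalties is label reuse harmless under every distribution?* Our answer has two parts.

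**I. A fixed distribution.** We prove a finite-sample expansion that isolates the bias from label reuse, assuming only $\mathbb EY^2<\infty$. We also show that the variance correction has no first-order effect.

**II. All distributions.** We give a necessary and sufficient condition for validity in terms of one function of the kernel, and we evaluate it for Gaussian and Matérn kernels. A leave-one-out correction computed from the same fit makes the condition unnecessary.

Section 2 gives the setup. Sections 3 and 4 treat a fixed distribution and all distributions, respectively. Section 5 gives the bias correction, and Section 6 concludes. Proofs are in the Appendix.

## 2. Background

### 2.1. Setup and notation

Let $(X_i,Y_i)$, $i\le N$, be i.i.d. from a law $P$ on $\mathcal X\times\mathbb R$, where $\mathcal X\subset\mathbb R^d$ is a Borel set. All covariates are observed. Responses are observed on a simple random sample $S$ of size $n<N$, drawn without replacement. Limits are taken as $N\to\infty$, with $f=n/N$ converging to a point of $(0,1)$ that we also call $f$. We write $P_N$ and $P_n$ for the averages over all units and over $S$, and $\|\cdot\|_\mu$ for the norm of $L_2(\mu)$.

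Let $\mathcal P$ be the class of all laws with $0<\operatorname{Var}Y<\infty$. The target is $\theta_0=\mathbb EY$. With $m_0(x)=\mathbb E[Y\mid X=x]$, the efficiency bound [14, 10] is
$$\sigma_f^2=\operatorname{Var}\{m_0(X)\}+f^{-1}\operatorname{Var}\{Y-m_0(X)\}.$$
We call an estimator $\hat\theta$ *efficient at $P$* if $\sqrt N(\hat\theta-\theta_0)\to\mathcal N(0,\sigma_f^2)$ in distribution.

**Assumption 1 (Kernel).** The kernel $k$ is measurable and positive semidefinite, with $k(x,x)\le1$. Its reproducing kernel Hilbert space (RKHS) $\mathcal H$ is separable, and is dense in $L_2(\mu)$ for every probability measure $\mu$ on $\mathcal X$.

**Assumption 2 (Tuning).** The penalty $\lambda=\lambda_n$ is deterministic, with $\lambda_n\to0$ and $n\lambda_n\to\infty$.

Gaussian and Matérn kernels satisfy Assumption 1 [16].

### 2.2. Single-fit prediction-powered inference with variance correction

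The predictor $\hat m=\hat a+\hat h$ minimizes $P_n(Y-a-h)^2+\lambda\|h\|_{\mathcal H}^2$ over $a\in\mathbb R$ and $h\in\mathcal H$. The estimator is
$$\hat\theta^{\rm sf}=P_N\hat m+P_n(Y-\hat m).$$
The second term is zero because the intercept is not penalized.

Write $\hat m(x)=s(x)^\top Y_S$, let $H$ be the hat matrix, and put $c=P_Ns$, so that $\hat\theta^{\rm sf}=c^\top Y_S$. The corrected variance of [10] is
$$\hat V_{\rm vc}=\frac{\operatorname{Var}_N(\hat m)-\hat\sigma^2P_N\|s\|_2^2}{N}+\hat\sigma^2\|c\|_2^2,\qquad \hat\sigma^2=\frac{nP_n(Y-\hat m)^2}{n-\operatorname{tr}H},$$
where $\operatorname{Var}_N$ is the variance under $P_N$. The SF-PPI-VC interval is $\hat\theta^{\rm sf}\pm z_{1-\alpha/2}\hat V_{\rm vc}^{1/2}$. The uncorrected variance is $\hat V_0=\operatorname{Var}_N(\hat m)/N+P_n(Y-\hat m)^2/n$.

## 3. Asymptotic theory: a fixed distribution

### 3.1. The bias from label reuse

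Let $m_\lambda$ minimize the population criterion $P(Y-a-h)^2+\lambda\|h\|_{\mathcal H}^2$. Define
$$\ell(x)=\sup_{(a,h)\ne0}\frac{\{a+h(x)\}^2}{P(a+h)^2+\lambda\|h\|_{\mathcal H}^2},\qquad B_\lambda=\mathbb E\big[\ell(X)\{m_0(X)-m_\lambda(X)\}\big].$$
The function $\ell$ is the population ridge leverage [1], with an intercept.

**Theorem 3.1.** *Suppose Assumption 1 holds, $P\in\mathcal P$, $n\ge4$ and $1/n\le\lambda\le1$. Then*
$$\hat\theta^{\rm sf}-\theta_0=(P_N-P)m_\lambda+P_n(Y-m_\lambda)-\frac{1-f}{n}B_\lambda+R,$$
*where, for an absolute constant $C$,*
$$\mathbb E|R|\le C\sqrt{\frac{\operatorname{Var}Y}{n\lambda}}\left(\frac1{\sqrt n}+\frac{\|\ell\|_P}{n}\right).$$

**Corollary 3.2.** *Suppose Assumptions 1–2 hold and $P\in\mathcal P$. If $\mathbb E\ell(X)^2=o(n^2\lambda)$, then $\hat\theta^{\rm sf}$ is efficient at $P$ if and only if $B_\lambda=o(\sqrt n)$. In particular, it is efficient at $P$ whenever $\mathbb E\ell(X)^2=O(n)$.*

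**Relation to previous work.** Leverage bias is familiar for least squares with many regressors [11, 12, 13]. For example, Portier and Segers [13] assume that the maximal leverage times the mean leverage is $o(n)$. Corollary 3.2 needs only the second moment of the leverage to be $O(n)$. Section 4 shows that this is exactly the right quantity in the worst case.

### 3.2. The role of the variance correction

**Proposition 3.3.** *Under Assumptions 1–2, both $N\hat V_{\rm vc}$ and $N\hat V_0$ converge in probability to $\sigma_f^2$ for every $P\in\mathcal P$.*

Hence the correction cannot offset the bias. This is compatible with the coverage gains in the simulations of [10], where $n\lambda<0.004$.

**Example 3.4 (Categories with Zipf frequencies).** Let $\mathcal X=\{1,2,\dots\}$ and $k(x,x')=\mathbf 1\{x=x'\}$, so that KRR is ridge regression on category indicators. Take
$$P(X=j)\propto j^{-4/3},\qquad Y=\log X+\varepsilon,\qquad\lambda=n^{-3/4},$$
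with independent standard normal noise $\varepsilon$. Assumptions 1–2 hold, and $\hat m$ is $L_2$-consistent. Nevertheless, $\sqrt N(\hat\theta^{\rm sf}-\theta_0)\to-\infty$ in probability, and the coverage of SF-PPI-VC tends to zero.

## 4. Asymptotic theory: all distributions

### 4.1. A necessary and sufficient condition

A *design* is a finite set $T=\{x_j\}\subset\mathcal X$ with nonsingular Gram matrix $K_T$. Its leave-one-out kriging variances [7] are
$$w_j(T)=\frac1{(K_T^{-1})_{jj}}=\max\big\{h(x_j)^2:\ \|h\|_{\mathcal H}\le1,\ h(x_i)=0\text{ for }i\ne j\big\}.$$
They lie in $(0,1]$, and they do not decrease when other points are removed. Allowing the empty design, define
$$\Psi(\lambda)=\sup\Big\{\sum_jw_j(T):\ \sum_j\frac1{w_j(T)}\le\frac1\lambda\Big\}.$$
This function depends only on the kernel and its domain.

**Theorem 4.1.** *Under Assumptions 1–2, the following are equivalent.*

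**(i) Kernel condition.** $\Psi(\lambda_n)=O(n\lambda_n)$.

**(ii) Efficiency.** *$\hat\theta^{\rm sf}$ is efficient at every $P\in\mathcal P$.*

**(iii) Coverage.** *The coverage of SF-PPI-VC tends to $1-\alpha$ for every $P\in\mathcal P$.*

**(iv) Root-$N$ consistency.** *$\hat\theta^{\rm sf}-\theta_0=O_p(N^{-1/2})$ for every $P\in\mathcal P$.*

*If (i) fails, there is a fixed $P\in\mathcal P$, with $Y-m_0(X)$ standard normal and independent of $X$, such that along a subsequence $\sqrt N|\hat\theta^{\rm sf}-\theta_0|\to\infty$ in probability and the coverage tends to zero.*

The proof has two ingredients beyond Theorem 3.1. First, the worst-case value of $\lambda\,\mathbb E\ell(X)^2$ agrees with $\Psi(\lambda)$ up to additive and multiplicative constants. Second, large leverage must be turned into large bias. This is not automatic, since $B_\lambda=0$ whenever $\ell$ is constant. We show that adding random atoms to the covariate law breaks any such cancellation.

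### 4.2. Thresholds for standard kernels

**Theorem 4.2.** *Suppose Assumption 1 holds.*

**(i)** *Always $\Psi(\lambda)\le1/\lambda$. Thus the kernel condition holds whenever $\liminf\sqrt n\lambda_n>0$.*

**(ii)** *The kernel condition holds for every sequence in Assumption 2 if and only if $\sup_T\sum_jw_j(T)<\infty$.*

**(iii)** *As $\lambda\to0$, the function $\Psi$ has the following orders. Bounded domains are assumed to have nonempty interior.*

| Domain | Kernel | Order of $\Psi(\lambda)$ | Kernel condition under Assumption 2 |
|---|---|---|---|
| $\mathbb R^d$ | Stationary, vanishing at infinity | $\lambda^{-1}$ | $\liminf n^{1/2}\lambda_n>0$ |
| Bounded | Matérn, $\nu<d/2$ | $\lambda^{-(d-2\nu)/(d+2\nu)}$ | $\liminf n^{1/2+\nu/d}\lambda_n>0$ |
| Bounded | Matérn, $\nu\ge d/2$ | $1$ | Always holds |
| Bounded | Gaussian | $1$ | Always holds |

The simulations in [10] use a Gaussian kernel on $\mathbb R$ with $\lambda\propto n^{-1/2}$. By the first row, this is the fastest decay that is valid for all distributions.

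**Relation to previous work.** Since its rectifier vanishes, $\hat\theta^{\rm sf}$ is a KRR imputation estimator. Hirshberg, Maleki and Zubizarreta [8] and Wang and Kim [19] prove efficiency of such estimators when $m_0$ belongs to the RKHS, under more general missingness than ours. See also [4, 15, 17] for related results under smoothness conditions. The choice $\lambda\asymp1/n$ in [8] suggests that small penalties are safe. Theorem 4.2 shows that, once smoothness is dropped, even much larger penalties can fail.

Chen, Syrgkanis and Austern [5] avoid sample splitting for learners with leave-one-out stability $o(n^{-1/2})$. With the usual KRR stability bound of order $1/(n\lambda)$ [3], this requires $\sqrt n\lambda\to\infty$. Theorem 4.1 includes the boundary rate, goes polynomially below it on bounded domains, and gives a converse for each kernel. We know of no earlier characterization of this kind.

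## 5. Single-fit prediction-powered inference with bias correction

Replacing the fitted values of the labeled units by their leave-one-out values gives
$$\hat\theta^{\rm bc}=\hat\theta^{\rm sf}+\frac{1-f}{n}\sum_{j\in S}\frac{Y_j-\hat m(X_j)}{1-H_{jj}}.$$
This requires only the hat matrix, which SF-PPI-VC already computes.

**Theorem 5.1.** *Under Assumptions 1–2, $\hat\theta^{\rm bc}$ is efficient at every $P\in\mathcal P$. Its Wald interval, with either $\hat V_{\rm vc}$ or $\hat V_0$, has asymptotic coverage $1-\alpha$.*

**Relation to previous work.** Leave-one-out adjustment is an established idea [18, 21], and our proof uses the double centering argument found in [5]. The point here is that it works for KRR over the whole tuning range, with only a finite variance.

## 6. Conclusion

We characterized the kernels and penalties for which single-fit PPI is valid under every distribution. In this setting, root-$N$ consistency, nominal coverage and efficiency hold or fail together. When they fail, the remedy is to correct the bias.

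The limit statements are pointwise in $P$. We have not treated data-driven penalties or the regime in which $n\lambda_n$ stays bounded.

## Appendix A. Proofs of the theoretical results

### A.1. Preliminaries

We take $\lambda\le1$ and $n\ge4$ throughout. Since $S$ is independent of the data, we may assume $S=\{1,\dots,n\}$. Let $P_u$ be the average over the unlabeled units, so that $P_N-P_n=(1-f)(P_u-P_n)$.

**Leverage of a measure.** For $g=(a,h)\in\mathbb R\times\mathcal H$, write $g(x)=a+h(x)$. A finite nonzero measure $\mu$ on $\mathcal X$ makes $\mathbb R\times\mathcal H$ a Hilbert space $\mathcal G_\mu$, with squared norm $\int g^2d\mu+\lambda\|h\|_{\mathcal H}^2$. Let $\psi_\mu(x)$ represent evaluation at $x$, and define
$$G_\mu(x,y)=\langle\psi_\mu(x),\psi_\mu(y)\rangle,\qquad \ell_\mu(x)=G_\mu(x,x),\qquad A_\mu v=\int G_\mu(\cdot,y)v(y)\,d\mu(y).$$
Then $\ell=\ell_{P_X}$ and $m_\lambda=A_{P_X}m_0$. The function $\ell_\mu$ decreases as $\mu$ increases. The norm of $\mathcal G_\mu$ dominates that of $L_2(\mu)$, so
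$$\int G_\mu(x,y)^2d\mu(y)\le\ell_\mu(x),\qquad\ell_\mu(x)\le\frac1{\mu\{x\}},\qquad0\preceq A_\mu\preceq I\text{ on }L_2(\mu).\tag{1}$$

For a probability measure $\mu$, we have $|g(x)|\le|\int g\,d\mu|+2\|h\|_{\mathcal H}$. Hence
$$1\le\ell_\mu\le L:=1+4/\lambda\le5/\lambda.\tag{2}$$
It follows that $\ell_\mu\le2L$ for every $\mu$ of mass at least $1/2$.

Let $\mu^+=\mu+q\delta_x$ and $u=\{1+q\ell_\mu(x)\}^{-1}$. The Sherman–Morrison formula and (1) give
$$G_{\mu^+}(y,z)=G_\mu(y,z)-qu\,G_\mu(y,x)G_\mu(x,z),\qquad\int(\ell_\mu-\ell_{\mu^+})\,d\mu\le1.\tag{3}$$

**Deleted fits.** For $J\subset S$ with $|J|\le2$, put
$$\mu_J=n^{-1}\sum_{i\in S\setminus J}\delta_{X_i},\qquad M_J=G_{\mu_J}/n,\qquad\hat m_J=\sum_{i\in S\setminus J}M_J(\cdot,X_i)Y_i.$$
Thus $\hat m_\emptyset=\hat m$ and $s_j=M_\emptyset(\cdot,X_j)$. With $\kappa=2L/n$, (1) and (2) give
$$|M_J|\le\kappa,\qquad\sum_{i\in S\setminus J}M_J(x,X_i)^2\le\kappa.\tag{4}$$
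For $j\in J$ and $J'=J\setminus\{j\}$, (3) gives
$$M_{J'}(\cdot,X_j)=\frac{M_J(\cdot,X_j)}{1+M_J(X_j,X_j)},\qquad\hat m_{J'}-\hat m_J=M_{J'}(\cdot,X_j)\{Y_j-\hat m_J(X_j)\}.\tag{5}$$
In particular, the residual $r_j=Y_j-\hat m_{\{j\}}(X_j)$ satisfies $Y_j-\hat m(X_j)=(1-H_{jj})r_j$, and $1-H_{jj}\ge(1+\kappa)^{-1}$.

### A.2. Proofs for a fixed distribution

**Proof of Theorem 3.1.** Work in $\mathcal G_{P_X}$, whose norm we write as $\|\cdot\|$. Put $D=\hat m-m_\lambda$ and $e=Y-m_\lambda(X)$. Then $\mathbb Ee=0$ and $\mathbb Ee^2\le\operatorname{Var}Y$. Also $\kappa\le10/(n\lambda)\le10$.

**Step 1 – Estimation error.** Let $\mathcal R$ and $\mathcal R_n$ be the population and empirical penalized risks. We have $\|D\|^2=\mathcal R(\hat m)-\mathcal R(m_\lambda)$ and $\mathbb E\mathcal R_n(\hat m)\le\mathcal R(m_\lambda)\le\operatorname{Var}Y$. For a fresh pair $(X',Y')$, this gives
$$\mathbb E\|D\|^2\le\mathbb E\{Y'-\hat m(X')\}^2-\mathbb E\{Y_1-\hat m(X_1)\}^2.$$
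By (4) and (5), $|Y'-\hat m(X')|\le|Y'-\hat m_{\{1\}}(X')|+\kappa|r_1|$. The first term on the right has the law of $|r_1|$, and $|r_1|\le(1+\kappa)|Y_1-\hat m(X_1)|$. Therefore
$$\mathbb Er_1^2\le(1+\kappa)^2\operatorname{Var}Y,\qquad\mathbb E\|D\|^2\le\{(1+\kappa)^4-1\}\operatorname{Var}Y\le C\kappa\operatorname{Var}Y.\tag{6}$$

**Step 2 – Normal equations.** Let $\psi=\psi_{P_X}(X)$. Its mean is the constant element $(1,0)$. Define the centered variables
$$\bar\psi=\psi-\mathbb E\psi,\qquad z=\psi e-\mathbb E[\psi e],\qquad W=\psi\otimes\psi-\mathbb E[\psi\otimes\psi].$$
They satisfy
$$\|\bar\psi\|^2=\langle\bar\psi,\psi\rangle=\ell(X)-1,\quad \mathbb E[\bar\psi\otimes\bar\psi]\preceq I,\quad\mathbb E\|z\|^2\le L\operatorname{Var}Y,\quad\mathbb E\|W\|_{\rm HS}^2\le\|\ell\|_P^2.$$
The normal equations are $m_\lambda=\mathbb E[\psi Y]$ and $(I+P_nW)\hat m=P_n(\psi Y)$. Hence $(I+P_nW)D=P_nz$, and
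$$(P_n-P)D=\langle P_n\bar\psi,D\rangle=\langle P_n\bar\psi,P_nz\rangle-\langle(P_nW)(P_n\bar\psi),D\rangle.\tag{7}$$

**Step 3 – Two double sums.** If a Hilbert-valued function $F$ of two observations is centered in each argument, then $\mathbb E\|\sum_{i\ne j}F_{ij}\|^2\le2n^2\mathbb E\|F_{12}\|^2$.

Consider first $\langle P_n\bar\psi,P_nz\rangle$. Its off-diagonal part has second moment at most $2L\operatorname{Var}Y/n^2$. Its diagonal part has mean $\mathbb E[(\ell-1)e]/n=B_\lambda/n$ and variance at most $L^2\operatorname{Var}Y/n^3$.

Consider next $(P_nW)(P_n\bar\psi)$. Its off-diagonal part has second moment at most $2\|\ell\|_P^2/n^2$. Its diagonal part has mean $\mathbb E[(\ell-1)\psi]/n$, whose norm is at most $\|\ell\|_P/n$, and variance at most $L\|\ell\|_P^2/n^3$.

By (6), (7) and the Cauchy–Schwarz inequality,
$$\mathbb E\big|(P_n-P)D-B_\lambda/n\big|\le C\sqrt{\kappa\operatorname{Var}Y}\,\big(n^{-1/2}+\|\ell\|_P/n\big).$$

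**Step 4 – Assemble.** Since $Pm_\lambda=\theta_0$,
$$\hat\theta^{\rm sf}-\theta_0=(P_N-P)m_\lambda+P_ne+(1-f)\{(P_u-P)D-(P_n-P)D\}.$$
The unlabeled units are independent of $D$, so $(1-f)(P_u-P)D$ has second moment at most $\mathbb E\|D\|^2/N$. The result follows from (6) and Step 3. ∎

**Proof of Corollary 3.2.** Density of $\mathcal H$ gives $\|m_\lambda-m_0\|_P\to0$. The linear term in Theorem 3.1 therefore equals $(P_N-P)m_0+P_n(Y-m_0)+o_p(N^{-1/2})$. After scaling by $\sqrt N$, it converges to $\mathcal N(0,\sigma_f^2)$. If $\|\ell\|_P^2=o(n^2\lambda)$, then $R=o_p(N^{-1/2})$, which proves the equivalence. The last claim follows from $|B_\lambda|\le\|\ell\|_P\|m_0-m_\lambda\|_P$. ∎

**Proof of Proposition 3.3.** We have $P_nD^2\le\langle D,(I+P_nW)D\rangle=\langle D,P_nz\rangle=o_p(1)$, and $P_uD^2=o_p(1)$ by (6). Thus $P_n(\hat m-m_0)^2$ and $P_N(\hat m-m_0)^2$ are $o_p(1)$. The law of large numbers gives the claim for $\hat V_0$.

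By (4), $\sup_x\|s(x)\|_2^2\le\kappa$ and $\operatorname{tr}H\le n\kappa$, where $\kappa\to0$. It remains to show that $n\|c\|_2^2\to1$.

Let $\Delta=(P_N-P_n)k(X,\cdot)$, so that $\mathbb E\|\Delta\|_{\mathcal H}^2\le1/n$. The functional $g\mapsto P_Ng=P_ng+\langle h,\Delta\rangle_{\mathcal H}$ has squared norm at most $1+\|\Delta\|_{\mathcal H}^2/\lambda$ on $\mathcal G_{P_n}$. Its representer takes the value $nc_j$ at $X_j$. Since $\sum_jc_j=1$,
$$1\le n\|c\|_2^2\le1+\|\Delta\|_{\mathcal H}^2/\lambda=1+o_p(1).\qquad∎$$

**Verification of Example 3.4.** Let $p_j=P(X=j)$, $\omega_j=\lambda/(p_j+\lambda)$ and $Z=\sum_jp_j\omega_j$. Completing squares gives
$$\|g\|^2=\sum_j(p_j+\lambda)\{g(j)-\omega_ja\}^2+Za^2.$$
Hence $\ell(j)=\omega_j/\lambda+\omega_j^2/Z$, which increases with $j$. The normal equations give $m_0(j)-m_\lambda(j)=\omega_j(\log j-a_\lambda)$, where $a_\lambda=Z^{-1}\sum_jp_j\omega_j\log j$. Therefore
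$$B_\lambda=Z^{-1}\sum_{i<j}p_i\omega_ip_j\omega_j\{\ell(j)-\ell(i)\}\log(j/i).$$

Put $J=\lambda^{-3/4}=n^{9/16}$, so that $Z\asymp\lambda J$. All terms in the sum are nonnegative, and those with $i\in[J,2J]$ and $j\in[3J,4J]$ give $B_\lambda\gtrsim J$. Also $\|\ell\|_P^2\le L\,\mathbb E\ell\le L(Z/\lambda+1)\lesssim n^{21/16}$. Thus $B_\lambda/\sqrt n\gtrsim n^{1/16}$, while $\sqrt n\,\mathbb E|R|\lesssim n^{1/32}$. The claims follow from Theorem 3.1, Proposition 3.3 and (6). ∎

### A.3. Worst-case leverage

Let $\Lambda(\lambda)=\sup_\mu\|\ell_\mu\|_\mu^2$, over probability measures $\mu$. Finitely supported measures give the same supremum. Indeed, the quadratic forms of empirical measures converge in operator norm, by the law of large numbers for Hilbert–Schmidt operators. Their leverage functions therefore converge uniformly.

**Lemma A.1.** $\{\Psi(\lambda)-1\}/4\le\lambda\Lambda(\lambda)\le3\Psi(\lambda)+11$.

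**Proof. Step 1 – Lower bound.** Take a nonempty design with $\sum_j\lambda/w_j\le1$. Give mass $\lambda/w_j$ to $x_j$ for $j\ge2$, and the remaining mass to $x_1$. Testing with the function that attains $w_j$ gives $\ell_\mu(x_j)\ge w_j/(2\lambda)$ for $j\ge2$. Thus $\|\ell_\mu\|_\mu^2\ge(\sum_jw_j-1)/(4\lambda)$.

**Step 2 – Removing the intercept.** Let $\mu=\sum_ip_i\delta_{x_i}$ be a finitely supported probability measure. Let $\ell_i$ be the leverage at $x_i$ computed with $a=0$. The subspace $\{a=0\}$ has codimension one, so $\ell_\mu(x_i)=\ell_i+g_0(x_i)^2$ for a unit vector $g_0\in\mathcal G_\mu$. Hence $\|\ell_\mu\|_\mu^2\le\sum_ip_i\ell_i^2+2L$.

**Step 3 – A random design.** Let $\Omega_{ij}=\sqrt{p_ip_j}\,k(x_i,x_j)/\lambda$. Draw a subset $T$ of the support with probability $\pi(T)=\det\Omega_T/\det(I+\Omega)$. This is a determinantal point process, and its inclusion probabilities are the ridge leverage scores [6]:
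$$\mathbb P(i\in T)=\{\Omega(I+\Omega)^{-1}\}_{ii}=p_i\ell_i.$$
If $\pi(T)>0$ and $i\in T$, Cramer's rule gives $\pi(T)=\pi(T\setminus\{i\})\,p_iw_i(T)/\lambda$. Summing over such $T$ gives $\mathbb E[\mathbf 1\{i\in T\}\lambda/w_i(T)]\le p_i$. Together with the inequality $w_i/\lambda\ge2\ell_i-\ell_i^2\lambda/w_i$, this yields
$$\mathbb E\sum_{i\in T}\frac\lambda{w_i(T)}\le1,\qquad\mathbb E\sum_{i\in T}w_i(T)\ge\lambda\sum_ip_i\ell_i^2.$$

**Step 4 – Meeting the constraint.** Fix $T$, and let $U=\sum_{i\in T}\lambda/w_i(T)$. The points with $w_i<\lambda$ contribute at most $\lambda U$ to $\sum_iw_i$. Split the other points into groups with $\sum\lambda/w_i\le1$, merging groups until at most one has sum at most $1/2$. There are then at most $2U+1$ groups.

Removing points does not decrease $w_i$, so each group is feasible for $\Psi(\lambda)$. Thus $\sum_iw_i(T)\le(2U+1)\Psi(\lambda)+\lambda U$. Taking expectations gives $\lambda\sum_ip_i\ell_i^2\le3\Psi(\lambda)+1$. Step 2 completes the proof. ∎

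### A.4. From leverage to bias

Define $b_\mu=\ell_\mu-A_\mu\ell_\mu$. Since $A_\mu$ is self-adjoint,
$$B_\lambda=\int b_{P_X}m_0\,dP_X.\tag{8}$$

**Lemma A.2.** *Fix a finitely supported probability measure $Q_0$ and $\epsilon\in(0,1/2)$. There is $c_0>0$ with the following property. Whenever $\lambda\Lambda(\lambda)$ is sufficiently large, some finitely supported probability measure $Q_1\ge(1-\epsilon)Q_0$ satisfies $\|b_{Q_1}\|_{Q_1}^2\ge c_0\Lambda(\lambda)$.*

**Proof.** Put $\mu_0=(1-\epsilon)Q_0$. Let $n_0$ be its number of atoms, and let $C_0=\sum_x1/\mu_0\{x\}$, summed over these atoms. Set $\gamma=1/100$, $c_1=336^{-2}$ and $\eta=c_1^2\epsilon$. Write $\Lambda=\Lambda(\lambda)$.

**Step 1 – Choosing a scale.** Take a finitely supported probability measure $Q$ with $\|\ell_Q\|_Q^2\ge\Lambda/2$. For $0\le\tau\le\eta$, let $F(\tau)=\tau\int\ell_{\mu_0+\tau Q}^2\,dQ$.

Adding the atoms of $\mu_0$ to $Q$ one at a time, (3) gives $\int(\ell_Q-\ell_{\mu_0+Q})\,dQ\le n_0$. Hence $F(\eta)\ge\eta(\Lambda/2-2n_0L)\ge\eta\Lambda/4$.

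Let $\tau>0$ maximize $F$ on $[0,\eta]$. For the rest of this proof, write
$$\rho=\tau Q,\qquad\mu=\mu_0+\rho,\qquad\ell=\ell_\mu,\qquad F=\int\ell^2d\rho\ge\eta\Lambda/4.$$
Both $F$ and $F/L$ are as large as we need when $\lambda\Lambda$ is large. The derivative of $\ell_{\mu_0+\tau Q}(y)$ in $\tau$ is $-\int G_\mu(x,y)^2dQ(x)$. At the maximizer $F'(\tau)\ge0$, which reads
$$\iint\ell(y)G_\mu(x,y)^2\,d\rho(x)\,d\rho(y)\le F/2.\tag{9}$$

**Step 2 – Adding random atoms.** Let $\{x_j\}$ be a Poisson process with intensity $\gamma\ell\,d\rho$, counted with multiplicity. Put
$$\mu'=\mu+\sum_j\delta_{x_j}/\ell(x_j),$$
so that $\mathbb E(\mu'-\mu)=\gamma\rho$. Primes will denote quantities for $\mu'$. Let $\beta^2=\mathbb E\|b'\|_{\mu'}^2$ and $T'(x)=\int G'(x,y)^3d\mu'(y)$.

Substituting (3) into the definition of $b$ gives
$$b_{\mu'+q\delta_x}(x)=u\,b'(x)-qu^2\{\ell'(x)^2-T'(x)\},\qquad u=\{1+q\ell'(x)\}^{-1}.$$
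Take $q=1/\ell(x)$. Then $u=u(x)\in[1/2,1]$, because $\ell'\le\ell$. Let $u_j$ be the same quantity at $x_j$, computed with the $j$th added atom removed.

The Mecke formula [9, Theorem 4.1] states that a Poisson process $\Pi$ with intensity $\iota$ satisfies $\mathbb E\sum_{x\in\Pi}\phi(x,\Pi-\delta_x)=\int\mathbb E\phi(x,\Pi)\,d\iota(x)$. Here it gives
$$\mathbb E\sum_j\frac{b'(x_j)}{u_j^2}=\gamma\,\mathbb E\int\frac{\ell b'}{u}\,d\rho-\gamma\,\mathbb E\int(\ell'^2-T')\,d\rho.$$
We have $\sum_jb'(x_j)^2/\ell(x_j)\le\|b'\|_{\mu'}^2$ and $\mathbb E\sum_j\ell(x_j)=\gamma F$. By Cauchy–Schwarz, the left side is at most $4\sqrt{\gamma F}\beta$ in absolute value, and the first term on the right is at most $2\gamma\sqrt F\beta$. Therefore
$$\mathbb E\int(\ell'^2-T')\,d\rho\le42\sqrt F\,\beta.\tag{10}$$

**Step 3 – Bounding the left side of (10) from below.** In $\mathcal G_\mu$, write $\psi=\psi_\mu$ and define
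$$\Gamma=\int\psi\otimes\psi\,d\rho,\qquad V=\sum_j\frac{\psi(x_j)\otimes\psi(x_j)}{\ell(x_j)},\qquad Z=I-(I+V)^{-1}.$$
Then $\Gamma\preceq I$, $\mathbb EV=\gamma\Gamma$ and $0\preceq Z^2\preceq Z\preceq V$. Moreover $G'(x,y)=\langle\psi(x),(I-Z)\psi(y)\rangle$. Thus $\mathbb E\ell'\ge(1-\gamma)\ell$, and
$$\mathbb E\int\ell'^2d\rho\ge(1-\gamma)^2F\ge0.98F.$$

Next, $|G'(x,y)|\le\{\ell(x)+\ell(y)\}/2$. Together with (1), this gives
$$\int T'd\rho\le\frac F2+\frac12\int\ell(y)\,\|\Gamma^{1/2}(I-Z)\psi(y)\|^2\,d\mu'(y).$$
The last integrand is at most $\ell(y)^2$. We split $\mu'$ into three parts.

- The part $\mu_0$ contributes at most $C_0$ to the integral, by (1).
- The added atoms contribute at most $\gamma F$ in expectation.
- The part $\rho$ contributes at most $(2^{-1/2}+\gamma^{1/2})^2F$ in expectation. This follows from Minkowski's inequality, (9) and $\mathbb E\|Z\psi(y)\|^2\le\gamma\ell(y)$.

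Hence $\mathbb E\int T'd\rho\le0.84F+C_0/2$. For large $F$, the left side of (10) is at least $F/8$. We conclude that $\beta^2\ge c_1F$.

**Step 4 – Selecting an outcome.** By (1), $\|b'\|_{\mu'}^2\le\|\ell'\|_{\mu'}^2\le C_0+F+\sum_j\ell(x_j)$. The sum has mean $\gamma F$ and variance $\gamma\int\ell^3d\rho\le2\gamma LF$. Thus $\mathbb E\|b'\|_{\mu'}^4\le4F^2$ when $F/L$ is large.

By Markov's inequality, the added mass exceeds $\epsilon/2$ with probability at most $2\gamma c_1^2$. That event contributes at most $2F\sqrt{2\gamma}\,c_1<c_1F/2$ to $\beta^2$. We can therefore fix an outcome for which $\mu'$ has mass at most one and $\|b'\|_{\mu'}^2\ge c_1F/2$.

**Step 5 – Restoring total mass one.** Let $x_0$ be an atom of $\mu_0$, with mass $p_0$. Put $Q_1=\mu'+q\delta_{x_0}$, where $q\in[0,1]$ is the missing mass. By (3), the function $v=\ell'-\ell_{Q_1}$ satisfies $\|v\|_{\mu'}^2\le2L$.

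Comparing the normal equations of the two smoothers gives
$$A_{Q_1}\ell_{Q_1}-A'\ell_{Q_1}=qG'(\cdot,x_0)\,b_{Q_1}(x_0).$$
Hence $b'=b_{Q_1}+qG'(\cdot,x_0)b_{Q_1}(x_0)+(I-A')v$. By (1),
$$\|b'\|_{\mu'}\le(1+1/p_0)\|b_{Q_1}\|_{Q_1}+\sqrt{2L}.$$
Since $\|b'\|_{\mu'}^2\ge c_1\eta\Lambda/8$ and $\Lambda/L$ is large, the lemma follows. ∎

### A.5. Proof of Theorem 4.1

By Lemma A.1 and Assumption 2, (i) is equivalent to $\Lambda(\lambda_n)=O(n)$. Corollary 3.2 and Proposition 3.3 show that this implies (ii)–(iv). It remains to construct the counterexample, which violates all three. Suppose that $\Lambda(\lambda_n)/n\to\infty$ along a subsequence. Then $\lambda_n\Lambda(\lambda_n)\to\infty$ along it as well.

**Step 1 – One stage.** Write $[Q,g]$ for the law with $X\sim Q$ and $Y\mid X\sim\mathcal N(g(X),1)$. Start from a point mass $Q_0$, the function $g_0=0$ and $\epsilon_1=1/4$.

At stage $t$, apply Lemma A.2 to $Q_{t-1}$ and $\epsilon_t$, at a large $n$ in the subsequence. Call the resulting measure $Q_t$. Define
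$$v_t=\pm\epsilon_t\,b_{Q_t}/\|b_{Q_t}\|_{Q_t}$$
on the support of $Q_t$, and $v_t=0$ elsewhere. Put $g_t=g_{t-1}+v_t$. By (8), the sign can be chosen so that $|B_\lambda|\ge\epsilon_t\sqrt{c_0\Lambda(\lambda_n)}$ under $[Q_t,g_t]$.

Under this law, $\operatorname{Var}Y$ has a bound that does not depend on $n$. Multiply the expansion in Theorem 3.1 by $\sqrt n$. The linear term has bounded second moment. The bias is at least a constant times $\sqrt{\Lambda(\lambda_n)/n}$, which diverges. The remainder has smaller order, because $n\lambda_n\to\infty$. We can therefore fix a population size $N_t>N_{t-1}$ at which
$$\mathbb P\Big(\sqrt{N_t}\,\Big|\hat\theta^{\rm sf}-\int g_t\,dQ_t\Big|\le t\Big)\le\frac1t\quad\text{under }[Q_t,g_t].\tag{11}$$
Set $\epsilon_{t+1}=\epsilon_t^2/\{N_t(1+\|v_t\|_\infty^2+\|g_t\|_\infty)\}$.

**Step 2 – The limit law.** The measures $Q_t$ converge in total variation to a law $P_X$, with $\mathrm{TV}(P_X,Q_t)\le2\epsilon_{t+1}$. Hence $\|v_t\|_{P_X}^2\le3\epsilon_t^2$. It follows that $g_t$ converges in $L_2(P_X)$ to a function $m_0$, with $\|m_0-g_t\|_{P_X}\le3\epsilon_{t+1}$.

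Let $P=[P_X,m_0]\in\mathcal P$. Then $\mathrm{TV}(P,[Q_t,g_t])\le5\epsilon_{t+1}$, so the laws of $N_t$ observations differ by at most $5\epsilon_t^2\to0$. Also $|\theta_0-\int g_t\,dQ_t|\le4/N_t$. By (11), $\sqrt{N_t}|\hat\theta^{\rm sf}-\theta_0|\to\infty$ in probability under $P$. Proposition 3.3 then shows that the coverage tends to zero along $N_t$. ∎

### A.6. Proof of Theorem 4.2

**Parts (i) and (ii).** Part (i) follows from $w_j\le1\le1/w_j$. For (ii), note that $\Psi(\lambda)$ increases to $\sup_T\sum_jw_j(T)$ as $\lambda\downarrow0$. If this limit is finite, the kernel condition always holds. Otherwise, take $n\lambda_n=\min\{\sqrt n,\Psi(n^{-1/2})^{1/2}\}$ for large $n$. Assumption 2 holds, but $\Psi(\lambda_n)\ge(n\lambda_n)^2$.

**Stationary kernels on $\mathbb R^d$.** Any finite number of sufficiently separated points form a design with $w_j\ge k(0,0)/2$. Taking $\lfloor k(0,0)/(2\lambda)\rfloor$ points gives $\Psi(\lambda)\gtrsim1/\lambda$.

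**Matérn kernels.** The RKHS consists of restrictions of functions on $\mathbb R^d$ with squared norm equivalent to $\int|\mathcal Fh(\omega)|^2(1+|\omega|^2)^{\nu+d/2}d\omega$, where $\mathcal F$ is the Fourier transform [20]. We first show that every design in a bounded set satisfies
$$\sum_jw_j^{d/(2\nu)}\le C.\tag{12}$$

**Step 1 – Polynomial approximation.** Split $h$ at frequency $1/\rho$. By Cauchy–Schwarz, the high-frequency part is bounded by $C\rho^\nu\|h\|_{\mathcal H}$. The derivatives of order $r=\lfloor\nu\rfloor+1$ of the low-frequency part are bounded by $C\rho^{\nu-r}\|h\|_{\mathcal H}$. By Taylor's theorem, on any ball of radius $\rho$ the function $h$ is within $C_1\rho^\nu\|h\|_{\mathcal H}$ of a polynomial of degree at most $\lfloor\nu\rfloor$. Let $d_0$ be the dimension of this polynomial space.

Choose $h_j$ with $h_j(x_i)=\mathbf 1\{i=j\}$ and $\|h_j\|_{\mathcal H}=w_j^{-1/2}$. Put $\zeta=1/\{4(d_0+1)\}\le1/8$, and define $\rho_j$ by $C_1\rho_j^\nu=\zeta w_j^{1/2}$. On every ball of radius at most $\rho_j$, the function $h_j$ is within $\zeta$ of such a polynomial.

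**Step 2 – Few points at each scale.** A ball of radius $\rho$ contains at most $d_0$ points $x_j$ with $\rho_j\ge\rho$. Otherwise the identity matrix of order $d_0+1$ would be entrywise within $\zeta$ of a matrix of rank at most $d_0$. This is impossible, since their difference would have operator norm at most $1/4$.

**Step 3 – An empty ball near each point.** Consider the polynomial approximating $h_j$ on $B(x_j,\rho_j)$. Its maximal absolute value $M$ on this ball is at least $7/8$. Its absolute value at the other design points in the ball is at most $1/8$. By equivalence of norms on polynomials, its gradient is at most $CM/\rho_j$.

Its absolute value is therefore at least $M/2$ on a sub-ball of radius comparable to $\rho_j$. That sub-ball contains no design point except possibly $x_j$. Passing to a smaller ball that avoids $x_j$, we obtain a ball $B_j$ of radius $c_2\rho_j$ such that
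$$c_2\rho_j\le\operatorname{dist}(y,T)\le|y-x_j|\le\rho_j\qquad\text{for all }y\in B_j.$$

**Step 4 – Bounded overlap.** Fix $y$, and let $\rho=\operatorname{dist}(y,T)$. If $y\in B_j$, then $\rho_j\ge\rho$ and $x_j\in B(y,\rho/c_2)$. This ball is covered by boundedly many balls of radius $\rho$. By Step 2, $y$ lies in boundedly many $B_j$. All $B_j$ lie in a fixed bounded set, because $w_j\le1$. Comparing volumes gives $\sum_j\rho_j^d\le C$, which is (12).

**Step 5 – The order of $\Psi$.** If $\nu\ge d/2$, then (12) gives $\sum_jw_j\le C$. A one-point design bounds $\Psi$ away from zero.

If $\nu<d/2$, put $p=d/(2\nu)>1$. For a feasible design, Hölder's inequality gives
$$\sum_jw_j\le\Big(\sum_jw_j^p\Big)^{2/(p+1)}\Big(\sum_jw_j^{-1}\Big)^{(p-1)/(p+1)}\le C\lambda^{-(d-2\nu)/(d+2\nu)}.$$
For the reverse inequality, take a grid of spacing $\rho$ in a cube inside $\mathcal X$. Rescaled smooth bump functions give $w_j\gtrsim\rho^{2\nu}$. Thus $\sum_j1/w_j\lesssim\rho^{-d-2\nu}$ and $\sum_jw_j\gtrsim\rho^{2\nu-d}$. Choosing $\rho$ as a large multiple of $\lambda^{1/(d+2\nu)}$ gives the matching lower bound.

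**Gaussian kernels on bounded sets.** The Gaussian RKHS embeds continuously in the Matérn RKHS with $\nu=d$. Its $w_j$ are therefore at most a constant times the Matérn ones, and $\Psi$ is bounded. ∎

### A.7. Proof of Theorem 5.1

Let $\xi_j=(\hat m_{\{j\}}-m_0)(X_j)-P(\hat m_{\{j\}}-m_0)$. By (5),
$$\hat\theta^{\rm bc}=P_Nm_0+P_n(Y-m_0)+(1-f)\Big\{(P_u-P)(\hat m-m_0)+\frac1n\sum_jr_jPs_j-\frac1n\sum_j\xi_j\Big\}.$$
The first term in braces is $o_p(n^{-1/2})$, by independence and $L_2$-consistency. By (4), (6) and Cauchy–Schwarz, the second is $O_p(\sqrt{\kappa/n})=o_p(n^{-1/2})$. For the third, (4)–(6) give $\mathbb E\xi_1^2\to0$. It remains to prove that $n\mathbb E[\xi_1\xi_2]\to0$.

Define $\xi_1'$ and $\xi_2'$ in the same way, using the fit $\hat m_{\{1,2\}}$. Both $\xi_j$ and $\xi_j'$ are centered given all observations except the $j$th. Also, $\xi_1'$ does not involve observation 2, and $\xi_2'$ does not involve observation 1. Hence
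$$\mathbb E[\xi_1\xi_2]=\mathbb E[(\xi_1-\xi_1')(\xi_2-\xi_2')].$$
Put $M=M_{\{1,2\}}(X_1,X_2)$ and $e_j=Y_j-\hat m_{\{1,2\}}(X_j)$. By Cauchy–Schwarz and (5), $|\mathbb E[\xi_1\xi_2]|\le E_n:=\mathbb E[M^2e_2^2]<\infty$.

Again by (5), $|e_2|\le|r_2|+\kappa|e_1|$ and $|M|\le(1+\kappa)|M_{\{2\}}(X_1,X_2)|$. By symmetry, $\mathbb E[M^2e_1^2]=E_n$. For $\kappa<1$, it follows that
$$(1-\kappa)^2E_n\le(1+\kappa)^2\,\mathbb E\big[M_{\{2\}}(X_1,X_2)^2r_2^2\big]\le(1+\kappa)^2\frac{\kappa\,\mathbb Er_2^2}{n-1}.$$
The last step averages over the exchangeable indices $i\ne2$ and uses (4). Thus $nE_n\to0$, which proves efficiency. Coverage follows from Proposition 3.3. ∎

## References

[1] Alaoui, A. and Mahoney, M. W. (2015). Fast randomized kernel ridge regression with statistical guarantees. *Adv. Neural Inf. Process. Syst.* 28.

[2] Angelopoulos, A. N., Bates, S., Fannjiang, C., Jordan, M. I. and Zrnic, T. (2023). Prediction-powered inference. *Science* 382, 669–674.

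[3] Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *J. Mach. Learn. Res.* 2, 499–526.

[4] Bruns-Smith, D., Dukes, O., Feller, A. and Ogburn, E. L. (2023). Augmented balancing weights as linear regression. arXiv:2304.14545.

[5] Chen, Q., Syrgkanis, V. and Austern, M. (2022). Debiased machine learning without sample-splitting for stable estimators. arXiv:2206.01825.

[6] Dereziński, M. and Mahoney, M. W. (2021). Determinantal point processes in randomized numerical linear algebra. *Notices Amer. Math. Soc.* 68, 34–45.

[7] Dubrule, O. (1983). Cross validation of kriging in a unique neighborhood. *Math. Geol.* 15, 687–699.

[8] Hirshberg, D. A., Maleki, A. and Zubizarreta, J. R. (2019). Minimax linear estimation of the retargeted mean. arXiv:1901.10296.

[9] Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process.* Cambridge University Press.

[10] Lee, S. Y. and Kim, J. K. (2026). Statistical optimality of prediction-powered inference. arXiv:2606.08730.

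[11] Lei, L. and Ding, P. (2021). Regression adjustment in completely randomized experiments with a diverging number of covariates. *Biometrika* 108, 815–828.

[12] Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

[13] Portier, F. and Segers, J. (2019). Monte Carlo integration with a growing number of control variates. *J. Appl. Probab.* 56, 1168–1186.

[14] Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *J. Amer. Statist. Assoc.* 89, 846–866.

[15] Singh, R. (2021). Kernel ridge Riesz representers: generalization, mis-specification, and the counterfactual effective dimension. arXiv:2102.11076.

[16] Sriperumbudur, B. K., Fukumizu, K. and Lanckriet, G. R. G. (2011). Universality, characteristic kernels and RKHS embedding of measures. *J. Mach. Learn. Res.* 12, 2389–2410.

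[17] Tuo, R. and Zou, L. (2024). Asymptotic theory for linear functionals of kernel ridge regression. arXiv:2403.04248.

[18] Wager, S., Du, W., Taylor, J. and Tibshirani, R. J. (2016). High-dimensional regression adjustments in randomized experiments. *Proc. Natl. Acad. Sci. USA* 113, 12673–12678.

[19] Wang, H. and Kim, J. K. (2023). Statistical inference using regularized M-estimation in the reproducing kernel Hilbert space for handling missing data. *Ann. Inst. Statist. Math.* 75, 911–929.

[20] Wendland, H. (2005). *Scattered Data Approximation.* Cambridge University Press.

[21] Wu, E. and Gagnon-Bartsch, J. A. (2018). The LOOP estimator: adjusting for covariates in randomized experiments. *Eval. Rev.* 42, 458–488.

[22] Zrnic, T. and Candès, E. J. (2024). Cross-prediction-powered inference. *Proc. Natl. Acad. Sci. USA* 121, e2322083121.
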